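# ASYMPTOTICALLY OPTIMAL PORTFOLIOS AND THE ENTROPY OF PRICE FLUCTUATIONS

Claude

*Autonomous unpublished manuscript*

In the stable continuous-time models of Jamshidian (1992) with $d+1\ge2$ asymptotically active stocks, the ratio of Cover's generalized universal wealth to the best constant rebalanced wealth is of order $t^{-d/2}$. This paper constructs a single long-only portfolio, depending only on past prices, that improves this exponent. If the rescaled price fluctuations have a limiting law in logarithmic time, the new exponent is at least $H-d/2$ in probability, where $H$ is the Donsker–Varadhan entropy of that law. The entropy vanishes only for Brownian fluctuations. A more general bound holds when there is no limiting law. In strongly regular models with $d\geq1$, the portfolio beats the best constant rebalanced portfolio by every power of time. In a class of ergodic scale-invariant models, for almost every drift, the exponent $H-d/2$ is exact and no portfolio does better.

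KEY WORDS: universal portfolio, constant rebalanced portfolios, performance weighting, relative entropy, logarithmic averages

## 1. INTRODUCTION

The universal portfolio of Cover (1991) is designed to follow the wealth $W^*(t)$ of the constant rebalanced portfolio that proves best in hindsight. Jamshidian (1992) determined how closely it does so in continuous time. Suppose the model is stable and $d+1$ stocks are asymptotically active. If these are all the stocks, the ratio of universal wealth to $W^*(t)$ is asymptotic to a constant times $t^{-d/2}$ (his Theorem 2.4). Otherwise the ratio is smaller (his Theorems 2.5 and 2.6), and Cover's generalized universal portfolio restores the order $t^{-d/2}$ (his equation (4.5)).

Later work has confirmed this rate and widened its scope. Ordentlich and Cover (1998) showed that a square root of time for each additional stock is unavoidable in the worst case in discrete time. Han and Schied (2025) constructed the continuous-time portfolio without probability, and Chiu (2024) obtained Cover's rate path by path. Cuchiero, Schachermayer, and Wong (2019) and Allan et al. (2023) enlarged the class of competing strategies and compared exponential growth rates. We ask here whether $-d/2$ is the right exponent in Jamshidian's models themselves. It turns out that it can be raised unless prices fluctuate about their trend, on the scale $\sqrt t$, like a Brownian motion.

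The reason is that a deviation of order $t^{-1/2}$ from a constant weight gains or loses a bounded factor each time $t$ doubles. Such deviations respect the ban on short sales, and they do not affect the exponential growth rate. If they win on average, however, they accumulate to a power of $t$. We show that this power is an entropy, and that it can be earned without knowing the drifts, the covariances, the active stocks, or the law of the fluctuations.

The simplest example has one stock and cash. Fix $v>0$ and $J>0$, and let

$$\log\frac{S(t)}{S(0)}=\eta t+\sqrt J\,(Y(t)-Y(0)),\qquad dY=\frac{v-1}{2v}\,\frac{Y}{1+t}\,dt+dw .$$

Here $w$ is a Brownian motion, $Y(0)$ is an independent centered normal variable with variance $v$, and $|\eta|<J/2$. Then $Y(t)$ has variance $v(1+t)$, and $v=1$ is the geometric random walk. For every $v$, Jamshidian's formula for the universal wealth $\hat W$ reads

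$$\hat W(t)/W^*(t)\sim\sqrt{2\pi/(Jt)} .$$

The portfolio constructed below has wealth $\tilde W$ satisfying, for almost every $\eta$,

$$\frac{\log(\tilde W(t)/W^*(t))}{\log t}\to\frac{(v-1)^2}{8v}-\frac12\quad\text{in probability}.$$

No portfolio has a larger exponent on a set of $\eta$ of positive measure. The exponent exceeds $-1/2$ whenever $v\ne1$. It is positive, so that hindsight itself is beaten, when $v<3-2\sqrt2$ or $v>3+2\sqrt2$.

We prove results of this kind for any number of stocks and for general Itô processes. The closest earlier work is Kardaras and Robertson (2021). They identified the Donsker–Varadhan function of an occupation measure as a robust exponential growth rate, when the covariance function and the limiting density are known. Here that function, and its version for whole paths, govern the second-order term, in logarithmic time and around an unknown trend.

Several other ingredients are borrowed. The entropy is that of Donsker and Varadhan (1975, 1983), and it also governs large deviations from the almost sure central limit theorem (March and Seppäläinen 1997; Heck 1998). Horikoshi and Takemura (2008) showed that a gambler can profit when fair-coin sums stay small compared with $\sqrt n$. Replication under a budget of quadratic variation goes back to Bick and Willinger (1994), and performance weighting is Cover's. Our converse is an almost-every-parameter bound in the manner of Rissanen (1984).

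## 2. DEFINITIONS AND STATEMENTS OF MAIN RESULTS

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the supremum norm of a function. The letter $\xi$ denotes a standard normal vector independent of everything else. As time tends to infinity, *with high probability* means with probability tending to 1, and $o(1)$ denotes a term tending to 0 in probability. *Bounded in distribution* also refers to large times.

Let the prices $S_1,\dots,S_m$ be positive Itô processes. Set $R_i(t)=\int_0^t dS_i/S_i$, and let $\Lambda(t)$ be the quadratic covariation matrix of $R$. Both are determined by the price history, since $\Lambda$ is also the covariation of $\log S$ and $R_i=\log (S_i/S_i(0))+\Lambda_{ii}/2$.

A *portfolio* has predictable weights $b(t)$ in $B=\{b\in\mathbb R^m:b_i\ge0,\ \sum b_i=1\}$. Its wealth satisfies $dW/W=b^\top dR$ and $W(0)=1$. For constant weights,

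$$W(t;b)=\exp\big(b^\top R(t)-\tfrac12b^\top\Lambda(t)b\big),\qquad W^*(t)\equiv\max_{b\in B}W(t;b).\tag{2.1}$$

We recall Jamshidian's classes of models. A model is *weakly regular* if

- $\Lambda(t)/t$ and $R(t)/t$ converge in probability to constants $\Sigma^\infty$ and $\mu^\infty$;
- their expectations are finite and have the same limits; and
- $\Sigma^\infty$ and $\Lambda(t)$, $t>0$, are positive definite on the hyperplane $\sum x_i=0$.

A weakly regular model is *regular* if $(\Lambda(t)-t\Sigma^\infty)/\sqrt t$ and $(R(t)-t\mu^\infty)/\sqrt t$ are bounded in distribution. It is *strongly regular* if they tend to zero in probability.

In a weakly regular model, let $b^\infty$ maximize $b^\top\mu^\infty-\frac12b^\top\Sigma^\infty b$ over $B$, and put $\kappa=\mu^\infty-\Sigma^\infty b^\infty$. Stock $i$ is *asymptotically active* if $b_i^\infty>0$. In that case $\kappa_i=\max_j\kappa_j$ by the Kuhn–Tucker conditions. The model is *stable* if $\kappa_i<\max_j\kappa_j$ for every other stock.

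Let $A$ be any set of $d+1\ge2$ stocks, and let $i_0$ be its last member. Let $D$ be the $m$ by $d$ matrix with columns $e_i-e_{i_0}$, $i\in A\setminus\{i_0\}$. The weights with support $A$ are $b_\theta=e_{i_0}+D\theta$, where $\theta$ ranges over $\Delta=\{\theta\in\mathbb R^d:\theta_i>0,\ \sum\theta_i<1\}$. Write $W(t;\theta)$ for $W(t;b_\theta)$, and set

$$V(t)=D^\top\Lambda(t)D,\qquad M_\theta(t)=D^\top\big(R(t)-\Lambda(t)b_\theta\big),\qquad U_\theta(t)=M_\theta(t)/\sqrt t .\tag{2.2}$$

Each $M_\theta$ has covariation $V$, and $M_{\theta+y}=M_\theta-Vy$.

**PROPOSITION 2.1.** *The portfolio with weights $b_{\theta+y(t)}$ satisfies*

$$\frac{W(t)}{W(t;\theta)}=\exp\Big(\int_0^ty^\top dM_\theta-\frac12\int_0^ty^\top dV\,y\Big).\tag{2.3}$$

*Proof.* By Itô's lemma, $d\log W=b^\top dR-\frac12b^\top d\Lambda\,b$. Substitute $b=b_\theta+Dy$ and subtract $d\log W(t;\theta)$. □

We now construct the portfolio. A *scheme* is a family of portfolios with wealths $W^{\theta,u}$, indexed by $\theta\in\Delta$ and $u\in[0,h)$, for some set $A$ and some step $h$. Put $t_n=e^{u+nh}$ for all integers $n$. The portfolio $W^{\theta,u}$ holds $b_\theta$ until $t_0$ and then trades on the *blocks* $[t_n,t_{n+1}]$, $n\ge0$.

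Each scheme has a constant $\lambda$. A block is *idle* if $\lambda/\sqrt{t_{n+1}}>\operatorname{dist}(\theta,\partial\Delta)$, and on an idle block the portfolio holds $b_\theta$. Two kinds of scheme are used.

*Replicating schemes.* For each $d$ and $k\ge1$, fix a countable set of compactly supported Lipschitz functions that is uniformly dense in $C_0((\mathbb R^d)^{k+1})$. Choose a function $F$ from this set, a step $h\in\{1,\frac12,\frac14,\dots\}$, and a rational positive definite $d$ by $d$ matrix $K$. Let $\lambda$ be the Lipschitz constant of $F$ for the sum of the norms of its arguments. For $x\in\mathbb R^d$ and positive semidefinite $\Gamma$, define

$$p_n(x,\Gamma)=E_\xi\exp F\Big(U_\theta(t_{n-k+1}),\dots,U_\theta(t_n),\frac{x+\Gamma^{1/2}\xi}{\sqrt{t_{n+1}}}\Big),\tag{2.4}$$

$$\Gamma_n(t)=(t_{n+1}-t_n)K-V(t)+V(t_n).$$

Let $\tau_n$ be the first time after $t_n$ at which $\Gamma_n(t)$ is singular, or $t_{n+1}$ if that comes sooner. On a block that is not idle, the portfolio holds $b_{\theta+y(t)}$, where

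$$y(t)=\nabla_x\log p_n\big(M_\theta(t),\Gamma_n(t)\big)\qquad(t_n<t<\tau_n)$$

and $y(t)=0$ for the rest of the block. Since $|\nabla_xp_n|\le\lambda p_n/\sqrt{t_{n+1}}$, these weights lie in $B$.

*Trend schemes.* Here $h=\lambda=1$. At the start of a block that is not idle, wealth is split into $2d$ equal parts. During the block these parts follow the constant weights with coordinates $\theta\pm e_i/\sqrt{t_{n+1}}$, $1\le i\le d$.

There are countably many schemes over all sets $A$. Give them positive masses summing to 1. Within each scheme, spread the mass uniformly over $(\theta,u)$. Let $W^\circ$ be the resulting average of all the wealths $W^{\theta,u}$. Fix $\delta\in(0,1)$, let $\hat W$ be either the universal or the generalized universal wealth, and define

$$\tilde W=(1-\delta)\hat W+\delta W^\circ,\qquad \chi(t)=\frac{\log(\tilde W(t)/W^*(t))}{\log t}.\tag{2.5}$$

**PROPOSITION 2.2.** *$\tilde W$ is the wealth of a portfolio whose weights depend only on past prices. At all times $\tilde W\ge(1-\delta)\hat W$.*

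*Proof.* Write $\tilde W=\int W^\iota\,\pi(d\iota)$, where $\pi$ is a probability measure and $W^\iota$ has jointly measurable weights $b^\iota(t)\in B$. Stop so that $\operatorname{tr}\Lambda$ and the total variation of the drift of $R$ are bounded. Then $E\sup_tW^\iota(t)^2$ is bounded in $\iota$. The stochastic Fubini theorem (Protter 2005, Theorem IV.65) therefore gives $d\tilde W=(\int W^\iota b^\iota\,d\pi)^\top dR$. Thus $\tilde W$ has the weights $\int W^\iota b^\iota d\pi/\tilde W\in B$. The inequality is clear. □

Hence Jamshidian's asymptotic formulae remain valid as lower bounds, up to the factor $1-\delta$. To describe what is gained, consider a weakly regular model. From now on $A$ is its set of asymptotically active stocks, and we assume $d\ge1$. Write $b^\infty=b_{\theta^\infty}$ and $J=D^\top\Sigma^\infty D$. Let $\theta^*(T)$ maximize $W(T;\theta)$ over the closure of $\Delta$. The *fluctuations* about the hindsight weight and about the limiting weight are

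$$Z_T(t)=J^{-1/2}U_{\theta^*(T)}(t),\qquad Z(t)=J^{-1/2}U_{\theta^\infty}(t).\tag{2.6}$$

Let $\mathbb D$ be the set of nonpositive dyadic rationals. Let $\mathcal Q$ be the space of laws of families $x=(x(s))_{s\in\mathbb D}$ of vectors in $\mathbb R^d$. It carries the topology of weak convergence of finite-dimensional distributions. The *empirical fluctuation law* $L_T\in\mathcal Q$ is defined by

$$\int\varphi\,dL_T=\frac1{\log T}\int_1^T\varphi\big((Z_T(te^s))_{s\in\mathbb D}\big)\frac{dt}t .\tag{2.7}$$

A law is *stationary* if it is invariant under the shifts $x\mapsto x(\cdot+r)$, $r\in\mathbb D$. If $w$ is a Brownian motion, then $e^{-s/2}w(e^s)$ is a stationary Ornstein–Uhlenbeck process. Denote its law by $Q_0$, its standard normal marginal by $\nu_0$, and its generator by $\mathcal L=\frac12\nabla^2-\frac12x^\top\nabla$.

For $Q\in\mathcal Q$, let $Q_{h,k}$ be the law of $(x(-kh),\dots,x(-h),x(0))$. Let $\bar Q_{h,k}$ be the law of the same vector with $x(0)$ replaced by $e^{-h/2}x(-h)+(1-e^{-h})^{1/2}\xi$. The *entropy* of a stationary law is

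$$H(Q)=\sup_{h=2^{-j},\,j\ge0,\ k\ge1}\ \frac1h\,\mathrm{KL}(Q_{h,k}\,\|\,\bar Q_{h,k})\in[0,\infty],\tag{2.8}$$

where KL denotes relative entropy. Put $H(Q)=\infty$ if $Q$ is not stationary. We shall see that $H$ is lower semicontinuous and vanishes only at $Q_0$.

The following is our main result. In stable models with $d\geq1$ it needs no assumption beyond Jamshidian's.

**THEOREM 2.1.** *Suppose the model is stable or regular, and $d\ge1$. Let $a\in\mathbb R$, and let $\mathcal C\subset\mathcal Q$ be a closed set on which $H>a$. Then there is an $\varepsilon>0$ such that*

$$\operatorname{Prob}\big\{L_t\in\mathcal C\ \text{ and }\ \tilde W(t)/W^*(t)\le t^{\,a+\varepsilon-d/2}\big\}\to0 .\tag{2.9}$$

**COROLLARY 2.1.** *Suppose the model is stable or regular, and $d\ge1$.*

(a) *We have $\chi(t)\ge-d/2-o(1)$. Moreover, for every neighborhood $O$ of $Q_0$ there is an $\varepsilon>0$ such that, with high probability, either $L_t\in O$ or $\chi(t)>\varepsilon-d/2$.*

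(b) *If $L_t$ converges in probability to a law $Q$, then for every $a<H(Q)$, with high probability,*

$$\tilde W(t)/W^*(t)>t^{\,a-d/2}.$$

In regular models a bound can be read from the distribution of $Z(t)$ alone. There $Z(t)=\sqrt t\,J^{1/2}(\theta^*(t)-\theta^\infty)+o(1)$, so $Z(t)$ is the normalized error of the hindsight weight. For a law $\nu$ on $\mathbb R^d$, set

$$I(\nu)=\sup_{\varphi\in C_c^\infty}\int g_\varphi\,d\nu,\qquad g_\varphi\equiv-e^{-\varphi}\mathcal Le^\varphi=-\mathcal L\varphi-\tfrac12|\nabla\varphi|^2.\tag{2.10}$$

Section 4.1 evaluates $I$ as a Fisher information.

**THEOREM 2.2.** *Suppose the model is regular and $d\ge1$.*

(a) *Suppose $(\log T)^{-1}\int_1^T\varphi(Z(t))\,dt/t\to\int\varphi\,d\nu$ in probability for all bounded continuous $\varphi$. Then $\operatorname{Prob}\{\chi(t)>a-d/2\}\to1$ for every $a<I(\nu)$.*

(b) *Suppose $Z(t)$ converges in distribution to $\nu$. Then $\liminf\operatorname{Prob}\{\chi(t)>a-d/2\}>0$ for every $a<I(\nu)$.*

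(c) *If the model is strongly regular, then $\tilde W(t)/(t^cW^*(t))\to\infty$ in probability for every $c$.*

Part (c) may be compared with Jamshidian's Theorem 2.3. In stable, strongly regular models that theorem obtains a ratio tending to 1, from a portfolio that requires advance knowledge of $b^\infty$.

We turn to the converse. Start from a geometric Wiener model $dR=\mu\,dt+\sigma\,dz$, where $z$ is an $m$-dimensional Brownian motion and $\Sigma=\sigma\sigma^\top$ is positive definite on $\sum x_i=0$. Suppose it has $d\ge1$, and write its weight $b^\infty$ as $b_{\theta_0}$. Let $\alpha$ be a progressively measurable $\mathbb R^d$-valued process with locally square integrable paths. Consider the family of models

$$dR=\big[\mu+\Sigma D\big(\theta-\theta_0+J^{-1/2}\alpha(t)\big)\big]dt+\sigma\,dz\qquad(\theta\in\Delta).\tag{2.11}$$

The matrix $\Psi=\sigma^\top DJ^{-1/2}$ has orthonormal columns, so $w=\Psi^\top z$ is a Brownian motion. Since $D^\top(\mu-\Sigma b_{\theta_0})=0$, in the model with parameter $\theta$ we have

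$$J^{-1/2}M_\theta(t)=\int_0^t\alpha(s)\,ds+w(t).\tag{2.12}$$

A *portfolio rule* is a predictable $B$-valued function of the price history. It may use $\mu$, $\sigma$ and the law of $(\alpha,z)$, but not $\theta$.

**THEOREM 2.3.** *Suppose $\limsup_{t\to\infty}(2\log t)^{-1}\int_0^t|\alpha|^2ds\le H_0$ almost surely, where $H_0$ is a finite constant. Let $W$ be the wealth of any portfolio rule in (2.11). Then, for Lebesgue almost every $\theta\in\Delta$,*

$$\limsup_{t\to\infty}\frac{\log(W(t)/W^*(t))}{\log t}\le H_0-\frac d2\quad\text{almost surely}.$$

The two bounds meet in the following class. Let $\zeta(s)$, $s\in\mathbb R$, be a stationary ergodic continuous process in $\mathbb R^d$ with

$$d\zeta(s)=\big(f(s)-\tfrac12\zeta(s)\big)ds+d\beta(s),\qquad E|f(0)|^2<\infty.\tag{2.13}$$

Here $\beta$ is a Brownian motion in the filtration of $\zeta$, and $f(s)$ is a fixed measurable function of the past $(\zeta(s+r))_{r\le0}$. Call (2.11) *scale-invariant* if

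$$\alpha(t)=\frac{f(\log(1+t))}{\sqrt{1+t}},\qquad w(t)=\int_0^{\log(1+t)}e^{s/2}d\beta(s),\qquad z=\Psi w+(\mathrm{Id}-\Psi\Psi^\top)z^\perp,\tag{2.14}$$

where $z^\perp$ is a Brownian motion independent of $\zeta$.

**THEOREM 2.4.** *Scale-invariant models are regular. In each of them $L_t$ converges in probability to the law $Q$ of $\zeta$ on $\mathbb D$, and $H(Q)=\frac12E|f(0)|^2$. For every $\theta\in\Delta$ we have $\chi(t)\ge H(Q)-d/2-o(1)$. For almost every $\theta$,*

$$\tilde W(t)/W^*(t)=t^{\,H(Q)-d/2+o(1)}.\tag{2.15}$$

*No portfolio rule has a larger exponent on a set of $\theta$ of positive measure.*

## 3. PROOFS OF THE MAIN RESULTS

Through the proof of Theorem 2.2, the model is stable or regular and $d\ge1$. Since $V$ is increasing, for $s\le0$ we have

$$|U_{\theta+y}(te^s)-U_\theta(te^s)|\le e^{|s|/2}\,|y|\,\|V(t)\|/\sqrt t .\tag{3.1}$$

The accumulated effect of such errors is measured by

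$$\Upsilon(T)=\int_1^T\frac{\|V(t)\|}{\sqrt{tT}}\,\frac{dt}t .$$

**LEMMA 3.1.**

(a) *$\theta^*(T)\to\theta^\infty$ in probability, and $M_{\theta^*(T)}(T)=0$ with high probability. In a regular model, $Z(T)$ and $\sqrt T(\theta^*(T)-\theta^\infty)$ are bounded in distribution.*

(b) *$W^*(T)/W(T;\theta^*(T))$ is bounded in distribution.*

(c) *$(\log T)^{-1}\int_1^T\|V(t)/t-J\|\,dt/t=o(1)$, and $\Upsilon(T)$ is bounded in distribution.*

(d) *Suppose the model is regular, and $\varphi$ is a bounded Lipschitz function of finitely many coordinates. Then replacing $Z_T$ by $Z$ in (2.7) changes the right side by $o(1)$.*

*Proof.* (a) We have $V(T)/T\to J$ and $M_{\theta^\infty}(T)/T\to D^\top\kappa=0$. By (2.3), the unconstrained maximizer of $W(T;\theta)$ is $\theta^\infty+V(T)^{-1}M_{\theta^\infty}(T)$. It tends to $\theta^\infty\in\Delta$, so it equals $\theta^*(T)$ with high probability. The last assertion follows from

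$$M_{\theta^\infty}(T)=D^\top\big[(R(T)-T\mu^\infty)-(\Lambda(T)-T\Sigma^\infty)b^\infty\big].$$

(b) The gradient of $\log W(T;b)$ at $b_{\theta^*(T)}$, divided by $T$, tends to $\kappa$. By (a), its components in $A$ are equal with high probability. In a stable model the other components are smaller with high probability. The Kuhn–Tucker conditions then hold, and the ratio is 1.

In a regular model, write $R(T)-\Lambda(T)b^\infty=T\kappa+\sqrt T\,X(T)$, with $X(T)$ bounded in distribution. For $b\in B$ we have $(b-b^\infty)^\top\kappa\le0$. Hence there is a constant $c>0$ such that, with high probability, for all $b\in B$,

$$\log\frac{W(T;b)}{W(T;b^\infty)}\le\sqrt T\,|b-b^\infty|\,|X(T)|-cT|b-b^\infty|^2\le\frac{|X(T)|^2}{4c}.$$

Since $W(T;\theta^*(T))\ge W(T;b^\infty)$, the claim follows.

(c) The nonnegative variables $\operatorname{tr}V(t)/t$ converge in probability, and their means converge to the same limit. So they converge in $L^1$. As $\|V\|\le\operatorname{tr}V$, we get $E\|V(t)/t-J\|\to0$ and $\sup_{t\ge1}E\|V(t)\|/t<\infty$. Both claims follow by taking expectations.

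(d) By (3.1), the change is at most a constant times $\sqrt T|\theta^*(T)-\theta^\infty|\,\Upsilon(T)/\log T$. □

Fix $h$. For a bounded measurable function $\Phi$ on $(\mathbb R^d)^{k+1}$ and a positive definite matrix $K$, define

$$\Phi^K(x_0,\dots,x_{k-1})=\log E\exp\Phi\big(x_0,\dots,x_{k-1},\,e^{-h/2}x_{k-1}+(1-e^{-h})^{1/2}K^{1/2}\xi\big),$$

$$H_{h,\Phi}(Q)=\frac1h\int(\Phi-\Phi^{\mathrm{Id}})\,dQ_{h,k}.$$

For $\Phi\in C_0$, the functional $H_{h,\Phi}$ is continuous on $\mathcal Q$. Also $|H_{h,\Phi_1}-H_{h,\Phi_2}|\le2\|\Phi_1-\Phi_2\|/h$.

**LEMMA 3.2.** *For stationary $Q$, $H(Q)$ is the supremum of $H_{h,\Phi}(Q)$ over $h$, $k$ and bounded measurable $\Phi$. The supremum is unchanged if, for each $k$, $\Phi$ is confined to a countable dense subset of $C_0$. The function $H$ is lower semicontinuous and vanishes only at $Q_0$.*

*Proof.* Recall the variational formula

$$\mathrm{KL}(P\|\bar P)=\sup_\Phi\Big\{\int\Phi\,dP-\log\int e^\Phi d\bar P\Big\}.$$

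It holds with $\Phi$ bounded measurable or bounded continuous (Dupuis and Ellis 1997, Lemma 1.4.3). By bounded convergence it also holds with $\Phi\in C_0$.

The integral of $\exp(\Phi-\Phi^{\mathrm{Id}})$ under $\bar Q_{h,k}$ is 1. Hence $hH_{h,\Phi}(Q)\le\mathrm{KL}(Q_{h,k}\|\bar Q_{h,k})$. Conversely, Jensen's inequality gives

$$\int\Phi^{\mathrm{Id}}dQ_{h,k}\le\log\int e^{\Phi^{\mathrm{Id}}}dQ_{h,k}=\log\int e^\Phi d\bar Q_{h,k}.$$

So the supremum of $hH_{h,\Phi}(Q)$ over $C_0$ is at least the relative entropy. This proves the first two statements. Lower semicontinuity follows because the stationary laws form a closed set.

If $H(Q)=0$, then on each dyadic grid $Q$ is a stationary Markov chain with the Ornstein–Uhlenbeck transition. The only invariant law of this transition is $\nu_0$, so $Q=Q_0$. Clearly $H(Q_0)=0$. □

The next lemma shows that not knowing the weight costs at most $d/2$ in the exponent. Fix a closed ball $\Theta\subset\Delta$ centered at $\theta^\infty$. Let $N_T$ be the ball of radius $T^{-1/2}$ about $\theta^*(T)$. With high probability $N_T\subset\Theta$. For a scheme based on $A$, define its *gain* by

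$$G(T;\theta)=\frac1h\int_0^h\log\frac{W^{\theta,u}(T)}{W(T;\theta)}\,du .$$

**LEMMA 3.3.** *For each scheme based on $A$, with high probability,*

$$\chi(T)\ge\frac{\inf_{\theta\in N_T}G(T;\theta)}{\log T}-\frac d2-o(1).$$

*Proof.* By Jensen's inequality in $u$, there is a constant $c>0$ with

$$\tilde W(T)\ge c\int_{N_T}W(T;\theta)e^{G(T;\theta)}d\theta.$$

By (2.3) and Lemma 3.1(a), on $N_T$ we have $W(T;\theta)\ge W(T;\theta^*(T))e^{-\|V(T)\|/(2T)}$. The volume of $N_T$ is a constant times $T^{-d/2}$. Now apply Lemma 3.1(b). □

We shall pass from sums to integrals by the identity

$$\frac1h\int_0^h\sum_{n\ge0:\ t_n\le T}\varphi(t_n)\,du=\frac1h\int_1^T\varphi(t)\frac{dt}t .\tag{3.2}$$

**PROPOSITION 3.1.** *For each dyadic step $h$, each $k$, each $\Phi\in C_0((\mathbb R^d)^{k+1})$ and each $\varepsilon>0$, with high probability,*

$$\chi(T)\ge H_{h,\Phi}(L_T)-d/2-\varepsilon .$$

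*Proof.* By density we may assume $\Phi(x_0,\dots,x_k)=F(J^{1/2}x_0,\dots,J^{1/2}x_k)$, with $F$ one of the functions used in the construction. Let $\eta>0$, and choose a rational $K$ with $J+\eta\,\mathrm{Id}\le K\le J+2\eta\,\mathrm{Id}$. Consider the replicating scheme given by $A,h,k,F,K$. Write

$$\mathbf U_\theta(t)=\big(U_\theta(te^{-kh}),\dots,U_\theta(te^{-h}),U_\theta(t)\big).$$

Take a block that is not idle. For positive definite $\Gamma$, the function $p_n$ is smooth. Its derivative in $\Gamma$ along a symmetric matrix $C$ is $\frac12\operatorname{tr}(C\,\mathrm{Hess}_xp_n)$. Since $d\Gamma_n=-dV$, the finite variation terms in Itô's lemma cancel, and

$$dp_n(M_\theta,\Gamma_n)=p_n\,y^\top dM_\theta\qquad(t_n<t<\tau_n).$$

The integrand is bounded, and $p_n$ is continuous up to singular $\Gamma$, so this identity extends to $\tau_n$. By (2.3), the increment of $\log(W^{\theta,u}/W(\cdot\,;\theta))$ from $t_n$ to any time $t$ of the block is

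$$\log p_n\big(M_\theta(t\wedge\tau_n),\Gamma_n(t\wedge\tau_n)\big)-F^K\big(U_\theta(t_{n-k+1}),\dots,U_\theta(t_n)\big).\tag{3.3}$$

Here we used $M_\theta(t_n)/\sqrt{t_{n+1}}=e^{-h/2}U_\theta(t_n)$ and $\Gamma_n(t_n)=(1-e^{-h})t_{n+1}K$. In particular, (3.3) is never less than $-2\|F\|$.

Call a time $t$ *bad* if $\|V(t)/t-J\|>\eta(1-e^{-h})/4$. Suppose neither $t_n$ nor $t_{n+1}$ is bad. Then $\Gamma_n(t_{n+1})$ differs from $(1-e^{-h})t_{n+1}(K-J)$ by at most $\eta(1-e^{-h})t_{n+1}/2$ in norm. Hence

$$0<\Gamma_n(t_{n+1})\le3\eta\,t_{n+1}\mathrm{Id}.$$

As $\Gamma_n$ is decreasing, $\tau_n=t_{n+1}$. Jensen's inequality in (2.4) shows that the first term of (3.3), at $t=t_{n+1}$, is at least $F(\mathbf U_\theta(t_{n+1}))-\lambda\sqrt{3d\eta}$.

Since $\|F-F^K\|\le2\|F\|$, every completed block that is not idle therefore contributes at least

$$(F-F^K)(\mathbf U_\theta(t_{n+1}))-\lambda\sqrt{3d\eta}-4\|F\|\big(1_{\{t_n\text{ bad}\}}+1_{\{t_{n+1}\text{ bad}\}}\big).$$

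Idle blocks contribute zero, and their number is bounded uniformly in $u$ and $\theta\in\Theta$. The block in progress at time $T$ contributes at least $-2\|F\|$. Sum over the blocks and use (3.2). For a constant $c$, all $\theta\in\Theta$ and all $T\ge e$, we obtain

$$G(T;\theta)\ge\frac1h\int_1^T\Big[(F-F^K)(\mathbf U_\theta(t))-\lambda\sqrt{3d\eta}-8\|F\|1_{\{t\text{ bad}\}}\Big]\frac{dt}t-c.\tag{3.4}$$

By Lemma 3.1(c), the bad times contribute $o(1)\log T$. The function $F-F^K$ is Lipschitz with constant $3\lambda$. So, by (3.1), replacing $\theta\in N_T$ by $\theta^*(T)$ changes the integral by at most a constant times $\Upsilon(T)$. Finally, $(F-F^J)(\mathbf U_{\theta^*(T)}(t))$ is the value of $\Phi-\Phi^{\mathrm{Id}}$ at $(Z_T(te^{-kh}),\dots,Z_T(t))$. Lemma 3.3 now yields

$$\chi(T)\ge H_{h,\Phi}(L_T)-\frac d2-\frac{\|F^K-F^J\|+\lambda\sqrt{3d\eta}}h-o(1).$$

As $F$ is Lipschitz, $\|F^K-F^J\|\le\lambda\sqrt d\,\|K^{1/2}-J^{1/2}\|$. The last fraction is thus less than $\varepsilon/2$ for small $\eta$. □

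Bounded test functions cannot detect fluctuations that escape to infinity. The trend schemes deal with these.

**PROPOSITION 3.2.** *There are constants $c_1>0$ and $c_2$ such that, with high probability,*

$$\chi(T)\ge c_1\int|x(0)|\,dL_T-c_2 .$$

*Proof.* Use the trend scheme based on $A$. Take a block that is not idle and a time $t$ in it, and put $X=(M_\theta(t)-M_\theta(t_n))/\sqrt{t_{n+1}}$. By (2.3), between $t_n$ and $t$ the ratio $W^{\theta,u}/W(\cdot\,;\theta)$ is multiplied by

$$\frac1d\sum_{i=1}^d\cosh(X_i)\exp\Big(-\frac{V_{ii}(t)-V_{ii}(t_n)}{2t_{n+1}}\Big).$$

The logarithm of this factor is at least

$$\max\big\{0,\ |X|/\sqrt d-\log2d\big\}-\|V(t)\|/(2t_{n+1}).$$

At $t=t_{n+1}$ we have $|X|\ge|U_\theta(t_{n+1})|-e^{-1/2}|U_\theta(t_n)|$. There is an $n_1$ such that no block with $n\ge n_1$ is idle, for any $u$ and any $\theta\in\Theta$. Summing over the blocks gives, with $c_0=(1-e^{-1/2})/\sqrt d$,

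$$\log\frac{W^{\theta,u}(T)}{W(T;\theta)}\ge\sum_{n\ge0:\ t_n\le T}\Big[c_0|U_\theta(t_n)|-\log2d-\frac{\|V(t_n)\|}{2t_n}\Big]-\frac{\|V(T)\|}{2T}-\Xi .$$

Here $\Xi$ is a constant multiple of the supremum of $|U_\theta(t)|$ over $\theta\in\Theta$ and $1\le t\le e^{n_1+1}$. It is finite and does not depend on $T$, $u$ or $\theta$.

Average over $u$ by (3.2). Replacing $\theta\in N_T$ by $\theta^*(T)$ costs at most $c_0\Upsilon(T)$. Lemmas 3.1(c) and 3.3 then give

$$\chi(T)\ge c_0\int|J^{1/2}x(0)|\,dL_T-\log2d-\tfrac12\|J\|-\tfrac d2-o(1).$$

Since $J$ is positive definite, the claim follows. □

*Proof of Theorem 2.1.* Enumerate as $H_1,H_2,\dots$ a countable family of functionals $H_{h,\Phi}$, $\Phi\in C_0$, as in Lemma 3.2. Suppose (2.9) fails for every $\varepsilon$. Then for each $j$,

$$\limsup_{T\to\infty}\operatorname{Prob}\{L_T\in\mathcal C,\ \chi(T)\le a+1/j-d/2\}>0 .$$

Intersect this event with the event of Proposition 3.2, and with the events of Proposition 3.1 for $H_1,\dots,H_j$ and $\varepsilon=1/j$. The intersection is nonempty for some $T_j\ge e^j$. Choose a sample point in it, and let $Q^j$ be the value of $L_{T_j}$ there. Then, for a constant $c$ independent of $j$,

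$$Q^j\in\mathcal C,\qquad\int|x(0)|\,dQ^j\le c,\qquad H_i(Q^j)\le a+2/j\quad(i\le j).$$

By (2.7), shifting $Q^j$ by $r$ changes the probability of any event by at most $|r|/\log T_j$. The moment bound therefore makes the laws of each coordinate $x(s)$ tight. So the sequence $Q^j$ is tight, and a subsequence converges to some $Q\in\mathcal C$. The same shift estimate shows that $Q$ is stationary. By continuity $H_i(Q)\le a$ for all $i$, so $H(Q)\le a$ by Lemma 3.2. This contradicts the assumption on $\mathcal C$. □

*Proof of Corollary 2.1.* For (a), first take $\mathcal C=\mathcal Q$ and any $a<0$. Then take $a=0$ and let $\mathcal C$ be the complement of the interior of $O$. For (b), lower semicontinuity provides a closed neighborhood $\mathcal C$ of $Q$ on which $H>a$. □

*Proof of Theorem 2.2.* Let $\varphi\in C_c^\infty$, and let $P_h$ be the Ornstein–Uhlenbeck semigroup. Apply Lemma 3.2 with $k=1$ and $\Phi(x_0,x_1)=\varphi(x_1)$. For stationary $Q$ it gives

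$$H(Q)\ge\frac1h\int(\varphi-\log P_he^\varphi)(x(0))\,dQ .$$

We have $P_he^\varphi-e^\varphi=\int_0^hP_s\mathcal Le^\varphi ds$, and $\mathcal Le^\varphi$ is continuous with compact support. Letting $h\to0$, bounded convergence yields

$$H(Q)\ge\int g_\varphi(x(0))\,dQ.\tag{3.5}$$

This is trivially true for nonstationary $Q$ as well.

Given $a<I(\nu)$, choose $\varphi$ and numbers $a<a_1<a_2<\int g_\varphi d\nu$. By (3.5), Theorem 2.1 applies to the closed set $\mathcal C=\{Q:\int g_\varphi(x(0))\,dQ\ge a_1\}$. Put

$$\bar g(T)=\frac1{\log T}\int_1^Tg_\varphi(Z(t))\frac{dt}t.$$

By Lemma 3.1(d) and Theorem 2.1,

$$\operatorname{Prob}\{\chi(T)>a-d/2\}\ge\operatorname{Prob}\{\bar g(T)\ge a_2\}-o(1).$$

In case (a), the right side tends to 1. In case (b), $E\bar g(T)\to\int g_\varphi d\nu$ and $\bar g(T)\le\|g_\varphi\|$. So the lower limit of the right side is at least $(\int g_\varphi d\nu-a_2)/(\|g_\varphi\|-a_2)>0$.

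In case (c), $Z(t)\to0$ in probability, so the hypothesis of (a) holds with $\nu$ the point mass at 0. For this law $I(\nu)=\infty$, because $g_\varphi(0)=-\frac12\nabla^2\varphi(0)-\frac12|\nabla\varphi(0)|^2$ can be made arbitrarily large. □

*Proof of Theorem 2.3.* Let $P_\theta$ be the law of the prices in (2.11) when $\alpha=0$. Let $\bar P$ be the average of $P_\theta$ over uniform $\theta\in\Delta$, and put $\hat W_A(t)=d!\int_\Delta W(t;\theta)\,d\theta$.

By Girsanov's theorem and (2.3), the density of $P_\theta$ with respect to $P_{\theta_0}$, up to time $t$, is $W(t;\theta)/W(t;\theta_0)$. So the density of $\bar P$ is $\hat W_A(t)/W(t;\theta_0)$. Under $P_{\theta_0}$, the ratio $W(t)/W(t;\theta_0)$ has relative drift $(b(t)-b_{\theta_0})^\top\kappa\le0$, and so it is a supermartingale. Hence $W/\hat W_A$ is a $\bar P$-supermartingale in the filtration of the prices, and

$$\bar P\Big\{\sup_tW(t)/\hat W_A(t)\ge c\Big\}\le1/c.\tag{3.6}$$

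Now return to (2.11), with $\theta$ drawn at time 0 uniformly and independently of $(\alpha,z)$. Call the resulting probability $P$. Fix $\varepsilon>0$, and set

$$\rho_n=e^n\wedge\inf\Big\{t:\int_0^t|\alpha|^2ds\ge2(H_0+\varepsilon)n\Big\},\qquad X_n=\int_0^{\rho_n}\alpha^\top dw .$$

By Novikov's criterion, $dP^{(n)}/dP=\exp(-X_n-\frac12\int_0^{\rho_n}|\alpha|^2ds)$ defines a probability. Under it, $\theta$ is still uniform, and $z(t)+\Psi\int_0^{t\wedge\rho_n}\alpha\,ds$ is a Brownian motion independent of $\theta$. Up to time $\rho_n$, the prices therefore agree with a process of law $\bar P$. By (3.6), the event

$$\mathcal E_n=\Big\{\rho_n=e^n,\ \sup_{t\le e^n}W(t)/\hat W_A(t)\ge e^{(H_0+3\varepsilon)n}\Big\}$$

satisfies $P^{(n)}(\mathcal E_n)\le e^{-(H_0+3\varepsilon)n}$.

On $\{X_n\le\varepsilon n\}$ we have $dP/dP^{(n)}\le e^{(H_0+2\varepsilon)n}$. The exponential martingale inequality bounds the probability of the complement, and we obtain

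$$P(\mathcal E_n)\le e^{-\varepsilon n}+\exp\Big(-\frac{\varepsilon^2n}{4(H_0+\varepsilon)}\Big).$$

This is summable. By hypothesis, almost surely $\rho_n=e^n$ for all large $n$. Since $\varepsilon$ is arbitrary, the Borel–Cantelli lemma gives

$$\limsup\frac{\log(W(t)/\hat W_A(t))}{\log t}\le H_0\quad P\text{-almost surely}.$$

By (2.12) and the Cauchy–Schwarz inequality, $M_\theta(t)/t\to0$ almost surely. So the unconstrained maximizer $\theta+J^{-1}M_\theta(t)/t$ of $W(t;\cdot)$ eventually lies in $\Delta$. From then on, extending the Gaussian integral from $\Delta$ to $\mathbb R^d$ gives

$$\hat W_A(t)\le d!\,(2\pi/t)^{d/2}(\det J)^{-1/2}\,W^*(t).$$

The stated bound thus holds $P$-almost surely. By Fubini's theorem it holds almost surely for almost every $\theta$. □

*Proof of Theorem 2.4.* We have $\Lambda(t)=t\Sigma$ and $E|\int_0^t\alpha\,ds|=O(\sqrt t)$. So the model is regular, with $\mu^\infty=\mu+\Sigma D(\theta-\theta_0)$. The vector $\mu^\infty-\Sigma b_\theta$ equals $\mu-\Sigma b_{\theta_0}$. Hence $b_\theta$ satisfies the Kuhn–Tucker conditions, and $\theta^\infty=\theta$.

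Since $d(e^{s/2}\zeta)=e^{s/2}(f\,ds+d\beta)$, equations (2.12) and (2.14) give

$$\sqrt t\,Z(t)=\sqrt{1+t}\;\zeta(\log(1+t))-\zeta(0).$$

By stationarity and continuity, $Z(e^s)-\zeta(s)\to0$ in probability as $s\to\infty$. Lemma 3.1(d) and the ergodic theorem, applied to bounded Lipschitz functions of finitely many coordinates, now show that $L_t\to Q$ in probability.

Put $H_0=\frac12E|f(0)|^2$. We claim that $H(Q)\ge H_0$. Take $h=2^{-j}$ and $k=j2^j+1$, and let $\mathcal G_j$ be generated by $\zeta(-ih)$, $0\le i<k$. These $\sigma$-fields increase to the whole past of $\zeta$ at time 0. By (2.13),

$$m_j\equiv E\big[\zeta(h)-e^{-h/2}\zeta(0)\,\big|\,\mathcal G_j\big]=\int_0^he^{-(h-s)/2}E[f(s)\,|\,\mathcal G_j]\,ds .$$

The map $s\mapsto f(s)$ is continuous in $L^2$, because the shift of a stationary continuous process is strongly continuous. Also $E[f(0)|\mathcal G_j]\to f(0)$ in $L^2$. Hence $m_j/h\to f(0)$ in $L^2$.

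The relative entropy of any law with respect to a normal law of covariance $c\,\mathrm{Id}$ is at least the squared distance between their means divided by $2c$. Applying this conditionally on $\mathcal G_j$, and using stationarity, we obtain

$$H(Q)\ge\frac1h\mathrm{KL}(Q_{h,k}\|\bar Q_{h,k})\ge\frac{E|m_j|^2}{2h(1-e^{-h})}\to H_0 .$$

On the other hand, $\int_0^t|\alpha|^2ds=\int_0^{\log(1+t)}|f|^2ds$. By the ergodic theorem, Theorem 2.3 applies with this $H_0$. Applied to $\tilde W$, it contradicts Corollary 2.1(b) unless $H(Q)\le H_0$. Thus $H(Q)=H_0$, and the same two results give the remaining assertions. □

## 4. OTHER RESULTS

### 4.1. Examples

**PROPOSITION 4.1.** *Let $d\nu=e^{2\psi}d\nu_0$ be a probability law, where $\psi$ is smooth, $\nabla\psi$ is Lipschitz, and $\psi$ and $\nabla\psi$ are in $L^2(\nu)$. Then*

$$I(\nu)=\frac12\int|\nabla\psi|^2d\nu=\frac18\int\Big|\nabla\log\frac{d\nu}{d\nu_0}\Big|^2d\nu.\tag{4.1}$$

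*Moreover, there is a scale-invariant family satisfying the hypothesis of Theorem 2.2(a) with this $\nu$, for which $H(Q)=I(\nu)$. So the exponent $I(\nu)-d/2$ in that theorem cannot be increased for such $\nu$.*

*Proof.* Integration by parts gives

$$\int g_\varphi\,d\nu=\frac12\int|\nabla\psi|^2d\nu-\frac12\int|\nabla\varphi-\nabla\psi|^2d\nu .$$

Taking for $\varphi$ smooth cutoffs of $\psi$ proves (4.1). The diffusion (2.13) with $f(s)=\nabla\psi(\zeta(s))$ is nondegenerate and reversible with respect to $\nu$, so its stationary version is ergodic. Now apply Theorem 2.4. □

If $\nu$ is centered normal with covariance $v\,\mathrm{Id}$, then $f=(v-1)\zeta/(2v)$, and the exponent in (2.15) is

$$d\Big(\frac{(v-1)^2}{8v}-\frac12\Big).$$

The example of Section 1 is the case $d=1$, with $Y(t)=\sqrt{1+t}\,\zeta(\log(1+t))$ and $\eta=J(\theta-\frac12)$.

The entropy can be strictly larger than the marginal bound $I$. Take $d=2$ and $f=\omega(-\zeta_2,\zeta_1)^\top$, with $\omega$ constant. The stationary law of $\zeta$ is $\nu_0$, so $Z(t)$ has the same limit distribution as in a geometric Wiener model, and $I(\nu_0)=0$. Yet $H(Q)=\omega^2$. The exponent in (2.15) is $\omega^2-1$, which is positive when $|\omega|>1$.

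The mean-reverting models in Section 4.1 of Jamshidian (1992) are strongly regular. They remain so when arbitrary linear trends are added to the log prices. Theorem 2.2(c) applies to all of these models with $d\ge1$.

### 4.2. Limits to Improvement

With $\alpha=0$, Theorem 2.3 shows that no portfolio rule improves on the exponent $-d/2$ in geometric Wiener models, except on a null set of $\theta$. So the first alternative in Corollary 2.1(a) cannot be removed. The null set cannot be removed either, since the constant weight $b_\theta$ has exponent 0 in the model with parameter $\theta$.

Nor can the probability in Theorem 2.2(b) be made to tend to 1. In the example of Section 1, let an independent fair coin choose between $v=1$ and $v=2$. The limit law $\nu$ of $Z(t)$ is a mixture of two normal laws, and $I(\nu)>0$ by (4.1). But on the event $v=1$, Theorem 2.3 limits the exponent to $-1/2$ for almost every $\eta$.

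## 5. CONCLUSION

When at least two stocks are asymptotically active, Jamshidian's exponent $-d/2$ is the Brownian case of a more general one, $H-d/2$. The term $-d/2$ is the cost of learning the asymptotically optimal weight. The term $H$ is what can be earned from the fluctuations around that weight. One portfolio attains at least this exponent in every stable or regular model with $d\ge1$ that has a limiting fluctuation law. In scale-invariant models it cannot be improved for almost every drift, even by an investor who knows that law.

The results concern exponents, and the factor $t^{o(1)}$ in (2.15) is not determined. The portfolio is an infinite mixture traded without friction, and no claim is made about computing it efficiently. Finding the size of the remaining factor, for example when $\zeta$ is a diffusion, is a natural next problem.
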